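# How Many Clusters Does Minimax-Based Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q-hat-learning on aggregated states converges to an overestimate of the minimax value. We ask how many clusters per action are needed to keep the excess below a fraction η of the value range H = 1/(1−γ). The usual error analysis gives O(H/η). We prove that for every finite cost set the factor H disappears as η → 0: asymptotically 1/(η ln 2) clusters suffice, and the constant is sharp as γ → 1. For equally spaced costs we also determine the answer, up to constants, at every accuracy polynomial in H. It is a staircase. With costs 0 and 1 it has plateaus at H², H³, H⁴, …, and it meets the usual bound at η = 1/H, 1/H², 1/H³, ….

**Keywords:** reinforcement learning, minimax criterion, state aggregation, approximation error

## 1. Introduction

Heger's Q-hat-learning [1] estimates the worst-case discounted cost of a Markov decision task. Jiang, Wu and Cybenko [2] identified its limit when the learner sees only clusters of states, and tabulated the error against the number of clusters for a replacement problem. In this paper we ask for the best such tradeoff that can be guaranteed for all tasks.

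The closest results concern expected cost. There, a variation of ε in the optimal value within clusters causes an error of at most ε/(1−γ), and this is tight for some partitions [3]. Hutter [4] used estimates of this kind to bound the number of clusters independently of the number of states. For minimax tasks the same reasoning gives O(H/η) clusters per action, and we know of no better earlier bound. Automata that locate a discounted sum among n bins can have size linear in n [5], but that construction needs 1/γ to be an integer. Lower bounds on the size of abstractions are known for trajectory errors of autonomous systems [6].

We use two features of the model in [2]: its cost set is finite, and its backup never averages. Together they allow cluster boundaries to be placed so that errors hardly accumulate. Our clusters are value intervals within the set of states sharing an optimal action, while our lower bounds apply to all partitions.

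## 2. Minimax-Based Tasks and Q-Hat-Learning on Clusters

A task has finite sets S, A and C of states, actions and costs. After an affine change of costs, assume {0,1} ⊂ C ⊂ [0,1]. Throughout, 1/2 ≤ γ < 1, h = 1−γ and H = 1/h. A transition (s,a,s′,c) is *possible* if action a in state s gives successor s′ and cost c with positive probability.

Partition S into clusters and write [s] for the cluster of s. After observing (s,a,s′,c), Q-hat-learning replaces Q([s],a) by the larger of its present value and c + γ min_b Q([s′],b).

**Theorem 1** ([2]): Suppose the initial Q values are zero and each action is tried infinitely often in each original state. Then the Q values converge almost surely to the solution of

$$\bar Q(X,a)=\max\{c+\gamma\bar V([s']) : s\in X,\ (s,a,s',c)\text{ possible}\},\qquad \bar V(X)=\min_a\bar Q(X,a). \tag{1}$$

For singleton clusters, (1) defines the minimax value V\* and an optimal policy π\*. By monotonicity of the backup, V\*(s) ≤ V̄([s]) ≤ H, and the greedy policy of Q̄ has worst-case cost at most V̄([s]).

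Fix A, C and γ. Define **M(η)** as the least m such that every task, however many states it has, admits a partition into at most m clusters with

$$\bar V([s])-V^*(s)\le\eta H\qquad\text{for all }s. \tag{2}$$

## 3. State Aggregation and Rounding

A *ladder* is a finite set L ⊂ [0,H] containing H. Its elements are *levels*. Let ρ(x) be the least level that is at least x, and put

$$f_c(x)=c+\gamma x,\qquad g_c=\rho\circ f_c .$$

These are nondecreasing maps of [0,H] into itself. For a word w over C, let f_w and g_w be the compositions with the first letter applied first. The ladder is *η-accurate* if

$$g_w(\rho(x))\le f_w(x)+\eta H\qquad\text{for all words }w\text{ and all }x\in[0,H]. \tag{3}$$

Let Λ_C(η), or simply Λ(η), be the least size of such a ladder.

It suffices to check (3) at x = H. Indeed, the images of f_0 and f_1 cover [0,H]. Thus for every x and n there is a word u with x ≤ f_u(H) ≤ x + γⁿH. Then g_w(ρ(x)) ≤ g_{uw}(H) ≤ f_w(x) + γⁿH + ηH, and we let n → ∞.

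**Lemma 1:** For 0 < η < η′,

$$|A|\,(\Lambda_C(\eta')-1)\le M(\eta)\le |A|\,\Lambda_{1-C}(\eta).$$

**Proof:** Take an η-accurate ladder for the reflected cost set 1−C. Put ℓ(s) = ρ(H−V\*(s)), and cluster the states by the pair (π\*(s), ℓ(s)). A possible transition (s,π\*(s),s′,c) has V\*(s) ≥ c + γV\*(s′), and hence ℓ(s) ≤ g_{1−c}(ℓ(s′)).

Start at X_0 = [s]. In each cluster X_t, use its common optimal action and choose a transition attaining the maximum in (1). Call its cost c_t and its successor cluster X_{t+1}. Then V̄(X_0) ≤ Σγᵗc_t and ℓ(X_t) ≤ g_{1−c_t}(ℓ(X_{t+1})). Applying (3) to longer and longer pieces of this path gives

$$H-V^*(s)\le \ell(X_0)\le\sum_t\gamma^t(1-c_t)+\eta H .$$

This proves (2) and the upper bound.

For the lower bound, choose n with γⁿ ≤ η′−η. Build a task with a sink, at which every action costs 1, and states (w,a) for a ∈ A and words w of length at most n. All states with the empty word are identified with the sink. In state (wc,a), action a costs c and leads to (w,a). Every other action costs 1 and leads to the sink. Thus V\*(w,a) = f_w(H).

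Take a partition satisfying (2) with at most M(η) clusters. If Q̄(X,a) < H, then X contains only non-sink states with second component a. So for some a, at most M(η)/|A| clusters of value below H contain a state (w,a). Let L consist of their values and H.

Equation (1) gives V̄([wc,a]) ≥ f_c(V̄([w,a])). By induction and (2),

$$g_w(H)\le\bar V([w,a])\le f_w(H)+\eta H\qquad(|w|\le n).$$

If w is longer, let v be its last n letters. Then g_w(H) ≤ g_v(H) ≤ f_w(H) + γⁿH + ηH. Hence L is η′-accurate. **Q.E.D.**

A *trajectory* is a sequence y_0,…,y_n in [0,H] with y_i = f_{c_i}(y_{i−1}). To construct a ladder it is enough to follow each trajectory approximately, even with knowledge of its future.

**Lemma 2:** Let G ⊂ ℝ be finite and ω, e ≥ 0. Suppose that for every trajectory there are x_0,…,x_n ∈ G with

$$x_0\ge y_0,\qquad x_i\ge\min\{H,f_{c_i}(x_{i-1})\}-\omega,\qquad x_n\le y_n+e .$$

Then Λ(he+ω) ≤ |G|+1.

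**Proof:** Let L consist of H and the nonnegative numbers x̃ = min{H, x+ωH} with x ∈ G. Since ω + γωH = ωH, we have x̃_i ≥ f_{c_i}(x̃_{i−1}). By induction, x̃_i is a level and is at least g_{c_1…c_i}(ρ(y_0)). Finally, x̃_n ≤ y_n + e + ωH. **Q.E.D.**

Rounding up to multiples of η accumulates an error of at most ηH. This gives the usual bound

$$\Lambda(\eta)\le H/\eta+3. \tag{4}$$

## 4. Asymptotic Analysis

**Theorem 2:** For every finite cost set and every γ ∈ [1/2,1),

$$\frac{1-4(1-\gamma)}{\ln 2}\le\liminf_{\eta\to0}\frac{\eta M(\eta)}{|A|}\le\limsup_{\eta\to0}\frac{\eta M(\eta)}{|A|}\le\frac1{\ln 2}.$$

Each backup shrinks a grid by the factor γ. We will let the grid shrink, and discard every second point whenever its spacing has halved. The difficulty is that the grid in use must be determined by the value alone. The next lemma therefore recovers a step counter from the value. It resembles Rokhlin's lemma, and its proof uses the window-minimum device of winnowing [7].

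Write ‖x‖ for the distance from x to ℤ, and |B| for the measure of a union of intervals B. We use a standard fact on almost periods [8]:

(∗) For reals a_1,…,a_m and β > 0, every sufficiently long interval contains a ξ with ‖ξa_i‖ ≤ β for all i.

**Lemma 3:** There are step functions τ: [0,H] → ℤ, each with finitely many pieces, for which the set

$$B=\{x:\tau(f_c(x))\ne\tau(x)+1\text{ for some }c\in C\}$$

has arbitrarily small measure.

**Proof:** Fix k, and cut ℝ/ℤ into R equal arcs. By (∗), there are arbitrarily large ζ with ‖cζγ^{−i}‖ ≤ β for c ∈ C and 0 ≤ i < k. Let a_i(x) be the arc containing ζγ^{−i}x, for −1 ≤ i < k.

Call x *regular* if these k+1 arcs are distinct and each of the k+1 points is farther than β from all arc endpoints. As ζ → ∞, each point, and each difference of two points, becomes uniformly distributed modulo 1. The proportion of irregular x is therefore at most

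$$2(k+1)R\beta+(k+1)^2/R+o(1).$$

Choose R, then β, then ζ, to make this at most 1/k. For regular x, the identity ζγ^{−i}f_c(x) = ζγ^{−(i−1)}x + cζγ^{−i} gives a_i(f_c(x)) = a_{i−1}(x) for 0 ≤ i < k.

Rank the arcs in a uniformly random order. Let τ(x) be the first i ∈ {0,…,k−1} minimizing the rank of a_i(x). A regular x can lie in B only if the least of its k+1 ranks occurs at i = −1 or i = k−1. This has probability 2/(k+1). So some ranking gives |B| ≤ 3H/k. **Q.E.D.**

**Proof of Theorem 2:** By Lemma 1, it suffices to prove the two bounds for ηΛ(η), for every finite C containing 0 and 1.

*Upper bound.* Fix 0 < θ < 1/4 and K with γᴷ ≤ θ. Let B′ be the set of y ∈ [0,H] such that f_w(y) ∈ B for some word of length at most K. It is a finite union of intervals, of measure at most |B| Σ_{i≤K}(|C|/γ)^i. Choose τ so that |B′| ≤ θ².

Put λ = log₂(1/γ) ∈ (0,1], and let {·} denote the fractional part. Since ∫₀¹2ᵘdu = 1/ln 2, some φ ∈ [0,1) satisfies

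$$\int_0^H2^{\{\varphi+\lambda\tau(y)\}}dy\le H/\ln 2. \tag{5}$$

With these choices fixed, let ε → 0 and put ω = θhε. For each value t of τ, define the spacing

$$\delta_t=\gamma^t\,2^{\lfloor\varphi+\lambda t\rfloor}/\xi .$$

By (∗), we can choose ξ with 2^φ/ε ≤ ξ ≤ 2^φ/ε + O(1) and ‖c/δ_t‖ ≤ θh for all c and t. Then:

- δ_t ≤ ε, and ε/δ_t = (1+o(1)) 2^{ {φ+λt} };
- δ_{t+1}/γ equals δ_t or 2δ_t;
- every cost is within ω of δ_tℤ.

Let G contain the multiples of ω within 2ε of B′ and, for each t, the multiples of δ_t within 2ε of τ^{−1}(t). By (5),

$$\varepsilon|G|\le\theta H+H/\ln 2+o(1). \tag{6}$$

Consider a trajectory y_0,…,y_n. Call time i *fine* if y_{i′} ∈ B for some i ≤ i′ ≤ min{i+K,n}, and *coarse* otherwise. At fine times y_i ∈ B′. Along a run of coarse times, τ(y_i) increases by one at each step.

Define z_i and x_i inductively, starting with z_0 = y_0. If i−1 and i are both coarse, put z_i = c′_i + γz_{i−1}, where c′_i is a multiple of δ_{τ(y_i)} within ω of c_i. Otherwise put z_i = f_{c_i}(x_{i−1}). Obtain x_i by rounding z_i up to a multiple of ω at a fine time, and to a multiple of δ_{τ(y_i)} at a coarse time.

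If i−1 and i are both coarse, then (x_i−c′_i)/γ is a multiple of δ_{τ(y_{i−1})} and is at least z_{i−1}. It is therefore at least x_{i−1}. Thus in all cases x_i ≥ f_{c_i}(x_{i−1}) − ω.

We claim that |x_i−y_i| ≤ (1+3θ)ε at all times. At a fine time,

$$|x_i-y_i|\le\gamma|x_{i-1}-y_{i-1}|+\omega,$$

which preserves the claim. A maximal fine run that precedes a coarse time either starts at time 0 or has more than K terms. It therefore ends with error at most 2γᴷε + ωH ≤ 3θε. So every coarse run starts with |z_i−y_i| ≤ 3θε. This bound persists through the run, because 3γθε + ω ≤ 3θε. Rounding z_i adds at most ε, which proves the claim.

In particular, every x_i lies in G. Lemma 2 gives Λ((1+4θ)hε) ≤ |G|+1. By (6),

$$\limsup_{\eta\to0}\eta\Lambda(\eta)\le(1+4\theta)(\theta+1/\ln 2).$$

Now let θ → 0.

*Lower bound.* The constant 1/ln 2 is the one found by de Bruijn and Erdős [9] for nested partitions of a circle. We use an averaged version of their bound along a stationary trajectory. We may assume H > 4.

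Put b = H−1−1/γ ≥ H−3. Let Y be uniform on [0,b], and let U and Ξ be uniform on [0,1], all independent. Set P = Y + U/γ and P′ = γ(Y+U). Then

$$0\le P-P'\le hb+1/\gamma-\gamma=1 .$$

Define y_1 and γy_0 by rounding P and P′, respectively, up to Ξ+ℤ. Then y_1 − γy_0 ∈ {0,1}. Each rounding adds a uniform variable on [0,1) independent of (Y,U). Hence y_0 and y_1 have the same law, that of a sum of independent uniform variables on [0,b], [0,1] and [0,1/γ]. Iterating this transition gives a stationary trajectory (y_t) whose marginal density is at most 1/b. Let w_t be its first t letters.

Let L be η-accurate, and put ε = ηH and r = √ε. With probability 1−o(1) as η → 0, the interval I = [y_0, y_0+r] lies in [0,H]. On this event, partition I into the fibres of x ↦ g_{w_t}(ρ(x)). These partitions become coarser as t increases. By (3), their cells have length at most εγ^{−t}, and their number n_t satisfies

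$$n_t\le|L\cap[y_t,\ y_t+\gamma^tr+\varepsilon]|. \tag{7}$$

Let Φ_t be the entropy in bits of the t-th partition under the uniform law on I, and put ν_t = n_t εγ^{−t}/r. Merging m cells into one of probability p loses entropy at most p log₂m ≤ p(m−1). Therefore

$$\Phi_t-\Phi_{t+1}\le\frac{\varepsilon\gamma^{-t-1}}{r}(n_t-n_{t+1})=\frac{\nu_t}{\gamma}-\nu_{t+1}.$$

Also Φ_0 ≥ log₂(r/ε), and Φ_T ≤ log₂n_T = log₂(r/ε) − Tλ + log₂ν_T. Summing over t < T and using log₂ν_T ≤ ν_T gives

$$T\lambda\le\nu_0+\frac h\gamma\sum_{t<T}\nu_t .$$

Set ν_t = 0 outside the event. For fixed t, (7) and the density bound give Eν_t ≤ (1+o(1)) ε|L|/b. Take expectations, let η → 0, and then let T → ∞. We obtain

$$\liminf_{\eta\to0}\eta\Lambda(\eta)\ge\frac bH\cdot\frac{\gamma\lambda}{h}\ge\frac{(1-3h)(1-h)}{\ln 2}\ge\frac{1-4h}{\ln2}.$$

**Q.E.D.**

## 5. Analysis for Equally Spaced Costs

Theorem 2 fixes the horizon first. We now let the horizon and the accuracy vary together. Take C = {0, 1/D, …, 1}, the normalized form of integer costs between 0 and D. Define

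$$F_0=\frac H\eta,\qquad F_1=H\sqrt{\frac D\eta}+\eta^{-2},\qquad F_j=DH^j+\eta^{-1-1/j}\quad(j\ge2).$$

Fix a positive integer J. In this section j ≤ J, and the constants in O, ≳ and ≍ depend only on J.

**Theorem 3:** For all A and D, all H ≥ 2, and H^{−J} ≤ η ≤ 1/4,

$$M(\eta)\asymp|A|\min_{0\le j\le J}F_j .$$

We first prove three lemmas. The first constructs ladders that need an appreciable rounding only once in k steps.

**Lemma 4:** Let j and k be positive integers with k ≤ H/4 and Dk^{max(3,j)} ≤ H. Put R_1 = 7/(Dk), and R_l = h^{l−1}/D for l ≥ 2. If 0 < δ ≤ R_j, there is an O((kh)^j + δ/k)-accurate ladder with O(H/δ) levels.

**Proof:** *Step 1.* We find a set Z of O(H/k) numbers such that every x ∈ [0,H] can be written as

$$x=\gamma^tz+n_0/D+v_1,\qquad z\in Z,\quad 0\le t\le2k,\quad |n_0|\le5Dk,\quad |v_1|\le R_1, \tag{8}$$

with t and n_0 integers.

For α ∈ ℝ/ℤ, let m(α) count the integers |t| < k with ‖tα‖ ≤ 1/k. Its mean is at most 5. The k arcs tα + [0,1/k), for 0 ≤ t < k, cover no point more than m(α) times. So their union E has measure at least 1/m(α).

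As in Ruzsa's covering argument [10], take a maximal family of disjoint translates of E. It has at most m(α) members, and the corresponding translates of E−E cover the circle. After a shift by kα, we get at most m(α) numbers u ∈ [0,1) such that every point of the circle has the form u + tα + e, with 0 ≤ t ≤ 2k and |e| ≤ 1/k.

Cut [0,H] into ⌈H/k⌉ equal intervals I. The function z ↦ m(−Dhz) has exactly D periods on [0,H]. We can therefore choose z_I ∈ I with Σ_I m(−Dhz_I) ≤ 5⌈H/k⌉. Let Z contain the numbers z = z_I + u/D, for all u associated with α = −Dhz_I.

For x ∈ I, write D(x−z_I) = u − tDhz_I + e + n_0. Then |n_0| ≤ 5Dk, and (8) holds with

$$v_1=(1-th-\gamma^t)z+thu/D+e/D .$$

Since |1−th−γᵗ| ≤ 2k²h² and z ≤ 2H, we have |v_1| ≤ 6k²h + 1/(Dk) ≤ R_1.

*Step 2.* Put r_l = h^l k^{l+1} for 1 ≤ l < j, and r_j = δ. The hypotheses give r_l ≤ R_l. Let

$$\Theta=\Big\{\sum_{l=1}^jm_lr_l:\ m_l\in\mathbb Z,\ |m_l|\le3R_l/r_l\Big\}.$$

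In (8) we have γᵗ ≥ 1/2. For l = 1,…,j−1 in turn, two divisions with remainder give

$$v_l=\gamma^tm_lr_l+n_l(-h)^l/D+v_{l+1},$$

where |m_l| ≤ 2R_l/r_l, |n_l| ≤ Dk^{l+1} and |v_{l+1}| ≤ R_{l+1}. Finally take m_j = ⌈v_j/(γᵗδ)⌉. We have found a point of [x, x+δ] of the form

$$\gamma^t(z+\vartheta)+\frac1D\sum_{l=0}^{j-1}n_l(-h)^l,\qquad z\in Z,\ \vartheta\in\Theta. \tag{9}$$

Let G contain all points (9) with integers 0 ≤ t ≤ 3k and |n_l| ≤ (6+l)Dk^{l+1}. For 1 ≤ l < j we have Dk^{l+1} = r_l/R_{l+1}, so the count telescopes:

$$|G|=O\Big(\frac Hk\cdot k\cdot Dk\cdot\prod_{l=1}^{j-1}\frac{R_l}{R_{l+1}}\cdot\frac{R_j}\delta\Big)=O(H/\delta).$$

*Step 3.* Consider a trajectory. Obtain x_0 by applying Step 2 to y_0. At later times i divisible by k, obtain x_i by applying Step 2 to f_{c_i}(x_{i−1}) clipped to [0,H]. At all other times, update the representation (9) by the simultaneous substitutions

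$$t\leftarrow t+1,\qquad n_0\leftarrow n_0+Dc_i,\qquad n_l\leftarrow n_l+n_{l-1}\quad(1\le l<j).$$

Induction on l shows that fewer than k such updates keep |n_l| ≤ (6+l)Dk^{l+1}. Hence x_i ∈ G.

Because γ = 1−h, an update computes f_{c_i} exactly except for the term n_{j−1}(−h)^j/D. This term has size at most ω = (5+j)(kh)^j. So the positive part of x_i−y_i contracts by γ at each step, gains at most δ at multiples of k, and gains at most ω otherwise. Therefore

$$x_n-y_n\le\omega H+\delta/(1-\gamma^k)\le(\omega+2\delta/k)H .$$

Lemma 2 completes the proof. **Q.E.D.**

The next lemma shows that two words of nearly equal cost turn gaps in a ladder into accumulating error.

**Lemma 5:** Let u and v be words of the same length k ≤ H/2, with f_u = f_v + d and d > 16kη. Then Λ(η) > H/(8d).

**Proof:** Suppose |L| ≤ H/(8d). Put N = ⌊H/(2k)⌋, so that N ≥ H/(4k) and γ^{kN} ≥ 1/2. Choose y_0 uniformly in [0,H], and put y_{n+1} = f_u(y_n). Call n *good* if ρ(y_n) ≥ y_n + 2d.

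For n < N, the density of y_n is at most 2/H. So n fails to be good with probability at most 4d|L|/H ≤ 1/2. Fix a y_0 for which at least N/2 of these indices are good.

Form a word w of N blocks, using v at good indices and u at the others. Starting from ρ(y_0), the rounded value after n blocks is at least ρ(y_n). This follows by induction, since at a good index

$$f_v(\rho(y_n))\ge f_u(y_n)+2d\gamma^k-d\ge y_{n+1}.$$

Each use of v lowers the exact final value by at least d/2. Thus g_w(ρ(y_0)) − f_w(y_0) ≥ Nd/4 > ηH, and L is not η-accurate. **Q.E.D.**

The last lemma traps the rounded value in a cycle, an idea used for finite-memory predictors in [11].

**Lemma 6:** If h ≤ η ≤ 1/32, then Λ(η) ≳ min{H/η, H√(D/η)}.

**Proof:** Let L be η-accurate, and let σ be the least cost that is at least 32η. We use only the costs that are multiples of σ. The largest of them is at least 1/2.

Fix z ∈ [0,H/2] and put q(z) = |L ∩ [z,z+σ)|. Start at ρ(z). At level x, apply g_c with the least permitted c for which f_c(x) ≥ z. Such a cost exists because hz ≤ 1/2. If c > 0 then f_c(x) < z+σ, and if c = 0 then g_c(x) ≤ x. The orbit therefore stays in [z, ρ(z+σ)] and enters a cycle of length t ≤ q(z)+1.

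Let μ be the mean cost on the cycle, a multiple of σ/t. When the cycle is repeated, the exact values have limiting mean μH. By (3), the mean level lies in [μH, μH+ηH]. It also lies in [z, z+σ+ηH]. Hence |μ−hz| ≤ η + hσ ≤ 2η.

Put T = ⌊√(σ/(32η))⌋ ≥ 1. There are at most 2T²/σ possible values of μ with t ≤ T. Their 2η-neighbourhoods have total length at most 1/4. So q(z) ≥ T on a set of measure at least H/4, and

$$\sigma|L|\ge\int_0^{H/2}q(z)\,dz\ge HT/4 .$$

Thus |L| ≳ H/√(ση). Since σ ≤ 32η + 1/D, the lemma follows. **Q.E.D.**

**Proof of Theorem 3:** *Upper bound.* Since C = 1−C, Lemma 1 reduces this to Λ(η) = O(F_j) for each j. The case j = 0 is (4). For j ≥ 1, put κ′ = Hη^{1/j} and

$$\kappa=(D\eta)^{-1/2}\ \text{ if }j=1,\qquad \kappa=h^{j-1}/(D\eta)\ \text{ if }j\ge2 .$$

Then F_j = (H/η)(1/κ + 1/κ′). Let k = ⌊min{κ,κ′}/4⌋. If k = 0, then (4) suffices.

Otherwise take δ = kη, which is at most R_j. We have Dk³ ≤ Dκ²κ′ = H if j = 1, and Dk^{j+1} ≤ Dκκ′^j = H if j ≥ 2. Lemma 4 gives an O(η)-accurate ladder with O(F_j) levels. This argument holds for every η ∈ (0,1], and dividing η by a constant changes F_j by at most a constant factor. So Λ(η) = O(F_j).

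*Lower bound.* We show that Λ(η) ≥ 2 and Λ(η) ≳ min_j F_j for H^{−J} ≤ η ≤ 1/2. Lemma 1 with η′ = 2η then gives the theorem.

Repeated application of g_0 takes H down to at most H/2, in steps of at most 1. Hence Λ(η) ≥ H/2 + 1. This settles all η above any fixed positive constant. We may therefore assume that η, and with it h ≤ η^{1/J}, is small in terms of J.

For positive integers i ≤ J and b, consider the stretched Prouhet–Thue–Morse polynomial [12]

$$P(x)=(1+x+\dots+x^{b-1})\prod_{l=0}^{i-1}(1-x^{2^lb}).$$

It has k = 2^i b coefficients, all equal to ±1. If k ≤ H/2, then P(γ) ≍ b(bh)^i. Given a ∈ C, let u have the letter a at the positive coefficients and 0 elsewhere, with the constant coefficient last. Let v have the opposite pattern. Then f_u − f_v = aP(γ).

First suppose h^i ≤ η. Take a = 1 and b = ⌈KHη^{1/i}⌉, where K is a large constant. For small η we have k ≤ H/2, P(γ) > 16kη and P(γ) = O(Hη^{1+1/i}). Lemma 5 gives

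$$\Lambda(\eta)\gtrsim\eta^{-1-1/i}\qquad\text{for small }\eta\ge h^i. \tag{10}$$

Now choose j ≤ J with h^j ≤ η ≤ h^{j−1}. If j = 1, then (10) and Lemma 6 give Λ(η) ≳ min{F_0,F_1}.

If j ≥ 2, take i = j−1 and b = 1, so that k = 2^{j−1} and P(γ) ≍ h^{j−1}. If P(γ) > 16kη, use the least a ∈ C with aP(γ) > 16kη. Then aP(γ) = O(η + h^{j−1}/D), and Lemma 5 gives

$$\Lambda(\eta)\gtrsim\min\{H/\eta,\ DH^j\}. \tag{11}$$

If instead P(γ) ≤ 16kη, then η ≳ h^{j−1}. In this case (10) gives Λ(η) ≥ Λ(h^{j−1}) ≳ H^j ≳ H/η, so (11) holds again. Combining (11) with (10) for i = j gives Λ(η) ≳ min{F_0,F_j}. **Q.E.D.**

## 6. Examples

Table 1 evaluates Theorem 3 for costs 0 and 1, with η = H^{−α}.

**Table 1:** Clusters per action for binary costs, up to constant factors

| Range of α | (0, 2/3] | [2/3, 1] | [1, 4/3] | [4/3, 2] | [2, 9/4] | [9/4, 3] |
|---|---|---|---|---|---|---|
| Clusters | Hη^{−1/2} | η^{−2} | H² | η^{−3/2} | H³ | η^{−4/3} |

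For each fixed j ≥ 2, a constant-factor increase in the number of clusters near H^j reduces the best guaranteed error by a factor of order H^{1/(j+1)}. At each fixed integer α, the usual bound H/η is tight. This is consistent with Theorem 2, because the constants depend on α.

The gain depends on the coarseness of the costs. If D ≥ H, every F_j is at least F_0, so the usual bound is tight throughout the range of Theorem 3.

The same results give the memory needed for an exponential moving sum. Consider a deterministic machine that reads c_1, c_2, … and whose state must determine Σ_{i≤n} γ^{n−i}c_i within ηH. The least possible number of states is exactly Λ_{1−C}(2η).

To see this, note that H minus the sum equals f_w(H), where w is the reflected input. A 2η-accurate ladder gives a machine with state g_w(H). Conversely, given a machine, assign to each reachable state the supremum of f_w(H) over the inputs leading to it. These numbers form a ladder. By induction, g_w(H) is at most the number assigned to the state reached, which is at most f_w(H) + 2ηH.

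## 7. Conclusions

With finitely many costs, the horizon factor in the error of minimax aggregation can be removed at high accuracy by placing the cluster boundaries well. At accuracies polynomial in the horizon, Theorem 3 shows how much of it remains for equally spaced costs.

These are results on what clusters can represent. The thresholds depend only on γ, C and η, but assigning states to clusters uses V\* and π\*. We have not determined the exact limit in Theorem 2 for a fixed γ, or how small η must be before its asymptotic bound applies.
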